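\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\Ae{\mathcal A}
\def\Be{\mathcal B}
\def\De{\mathcal D}
\def\Ee{\mathcal E}
\def\Ha{\mathcal H}
\def\Ka{\mathcal K}
\def\Me{\mathcal M}
\def\Ne{\mathcal N}
\def\Se{\mathcal S}
\def\Te{\mathcal T}
\def\Xe{\mathcal X}
\def\Mat{\mathbb M}
\def\Ex{\mathbb E}
\def\Tr{\mathrm{Tr}\,}
\def\Ps{P_{succ}}
\def\tp{{\mathsf T}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}
\title{Comparison of quantum channels and statistical experiments on von Neumann algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jen\v cov\'a characterized the diamond norm deficiency of two finite dimensional channels by inequalities between guessing probabilities. We extend this randomization criterion to normal channels whose outputs are arbitrary von Neumann algebras, using only finite ensembles and finite dimensional ancillas. Exact post-processing is characterized by the original inequalities, with no assumption on the algebras. If the input algebra is injective, for example $B(\Ha)$, the deficiency is characterized with the original constant, provided that the guessing problems may constrain the supports of the measurement on the ancilla. The constraints can always be omitted if and only if the output algebra of the simulated channel is injective. For a free group factor, the unconstrained inequalities can hold with an arbitrarily small error while the deficiency is arbitrarily close to its maximal value.
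\end{abstract}

\section{Introduction}

One statistical experiment can be simulated by another precisely when it never performs better in a decision problem. This is the Blackwell-Sherman-Stein theorem \cite{blackwell}. Le Cam's randomization criterion \cite{lecam} is its quantitative form: the smallest error of a simulation is determined by the largest difference in performance.

For finite dimensional quantum systems, versions of the first statement are due to Shmaya \cite{shmaya}, Chefles \cite{chefles} and Buscemi \cite{buscemi}, and Matsumoto \cite{matsumoto} obtained a version of the second one for quantum decision problems. An operational criterion was found by Jen\v cov\'a \cite[Theorem 1]{jencova}. She proved that a channel $\Phi$ is within diamond distance $\epsilon$ of a post-processing of $\Psi$ if and only if
\begin{equation}\label{eq:intro}
\Ps(\Phi(\Ee))\le \Ps(\Psi(\Ee))+\frac\epsilon2\Ps(\Ee)
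\end{equation}
for every ensemble $\Ee$ of joint states of the input and an ancilla. Here $\Ps$ is the optimal probability of guessing which state was prepared. Related criteria in terms of conditional min-entropy, and for other kinds of processing, can be found in \cite{gour,jencova2}.

The extension of this theorem to von Neumann algebras was posed as a problem in \cite{jencova}, where \cite{kll} is quoted for earlier partial results. For $\epsilon=0$ and algebras of the form $B(\Ha)$, it was proved by Kuramochi \cite[Proposition 2]{kuramochi}. The closest work we know is that of Ganesan, Gao, Pandey and Plosker \cite{ggpp}. They characterize exact and approximate post-processing by an operator space tensor norm that generalizes the conditional min-entropy. They work with semifinite algebras and an injective output, and leave the non-injective case open.

In this paper we settle the problem of \cite{jencova} for arbitrary output algebras (Theorem \ref{thm:main}). For $\epsilon=0$, the criterion (\ref{eq:intro}) holds unchanged for all von Neumann algebras. For $\epsilon>0$, we allow the guessing problem to contain a constraint, which assigns to each answer a subspace of the ancilla on which this answer must never be given. Then (\ref{eq:intro}) characterizes the deficiency whenever the input algebra is injective, and this can always be arranged by representing the input on a Hilbert space. Constrained success probabilities are obtained from ordinary ones by a limit, so that we also get a formula for the deficiency in terms of ordinary guessing problems. If the output algebra of $\Phi$ is injective as well, no constraints are needed.

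The last assumption is optimal. On every non-injective algebra there is a finite family of states whose deficiency with respect to some classical experiment is underestimated by the unconstrained inequalities (Theorem \ref{thm:inj}). On a free group factor, these inequalities can hold with an arbitrarily small $\epsilon$ although the deficiency is nearly 2 (Theorem \ref{thm:free}).

The injective case follows from the construction in \cite{jencova} by approximation with matrix algebras, in the spirit of \cite{ggpp}. Such an approximation does not exist in general. Our main tool is a way to encode any finite system of linear relations among effects into a single measurement, so that every measurement with the same supports on the ancilla yields a solution of the same system.

\section{Notations and preliminaries}

The letters $\Ae,\Be,\Me,\Ne$ stand for von Neumann algebras, with no separability assumption. Topological notions in them refer to the weak* topology, unless a norm is mentioned. We write $\Mat_n$ for the $n\times n$ matrices, $\Be_n=\Be\otimes\Mat_n$ and $\phi_n=\phi\otimes id_{\Mat_n}$. A scalar matrix $A$, possibly rectangular, is identified with $1\otimes A$. An effect is an element $x$ with $0\le x\le1$, and a POVM is a finite family of effects with sum 1. For a projection $q$, we put $q^\perp=1-q$.

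\subsection{Channels and the diamond norm}

We use the Heisenberg picture. A channel with input $\Ae$ and output $\Me$ is a normal unital completely positive (ucp) map $\Phi:\Me\to\Ae$. For Hermitian maps, $\phi\le\psi$ means that $\psi-\phi$ is completely positive. The diamond norm is the completely bounded norm, $\|\phi\|_\diamond=\sup_n\|\phi_n\|$.

The ucp maps between two von Neumann algebras form a compact set under pointwise convergence, but limits of channels need not be normal. The remedy is standard, cf. \cite{guta}.

\begin{lemma}\label{lemma:limit}
Let $\Phi:\Me\to\Ae$ and $\Psi:\Ne\to\Ae$ be channels. Assume that
$\Phi_\nu\le\Psi\circ\alpha_\nu+\eta_\nu\beta_\nu$
for nets of ucp maps $\Phi_\nu,\beta_\nu:\Me\to\Ae$, $\alpha_\nu:\Me\to\Ne$ and numbers $\eta_\nu\ge0$, where $\Phi_\nu\to\Phi$ pointwise and $\eta_\nu\to\eta$. Then $\Phi\le\Psi\circ\alpha+\eta\beta$ for some channels $\alpha,\beta$.
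\end{lemma}

\begin{proof}
Since $\Psi$ is normal, passing to a subnet gives the inequality with ucp maps $\alpha,\beta$. Their normal extensions to $\Me^{**}$ satisfy $\tilde\Phi\le\Psi\circ\tilde\alpha+\eta\tilde\beta$. Let $\pi:\Me^{**}\to\Me$ be the normal extension of the identity, with kernel $z^\perp\Me^{**}$ for a central projection $z$. Fix a normal state $\omega$ on $\Me$. Then $\iota(x)=zx+\omega(x)z^\perp$ defines a channel $\Me\to\Me^{**}$, and $\tilde\Phi\circ\iota=\Phi\circ\pi\circ\iota=\Phi$. The channels $\tilde\alpha\circ\iota$ and $\tilde\beta\circ\iota$ have the required property.
\end{proof}

The next lemma will take the place of the minimax theorem.

\begin{lemma}\label{lemma:sep}
Let $K\subset\Be^+$ be nonempty, convex and compact, and let $x\in\Be^+$. If $\varphi(x)\le\max_{y\in K}\varphi(y)$ for all positive normal functionals $\varphi$, then $x\le y$ for some $y\in K$.
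\end{lemma}

\begin{proof}
The set $K-\Be^+$ is closed and convex. A point outside it is strictly separated from it by a Hermitian normal functional that is bounded above on this set. Such a functional is positive.
\end{proof}

\subsection{Injective algebras}

An algebra $\Be\subseteq B(\Ha)$ is injective if there is a ucp map $B(\Ha)\to\Be$ that fixes $\Be$ pointwise. Examples are $B(\Ha)$ and all commutative von Neumann algebras. We will use the following known facts.
\begin{enumerate}
\item[(I1)] Injectivity does not depend on the representation. It passes to commutants and to direct products \cite[Chapter XV]{takesaki}.
\item[(I2)] If $\Be$ is injective, there are nets of ucp maps $u_\nu:\Be\to\Mat_{n_\nu}$ and $v_\nu:\Mat_{n_\nu}\to\Be$ such that $v_\nu\circ u_\nu\to id$ pointwise \cite{connes}, \cite[Chapter 9]{bo}.
\item[(I3)] If $\Be$ is injective and $\phi:\Me\to\Be$ is Hermitian and completely bounded, there is a completely positive map $S$ with $-S\le\phi\le S$ and $\|S(1)\|\le\|\phi\|_\diamond$ \cite{wittstock}, \cite[Chapter 8]{paulsen}.
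\item[(I4)] Assume there is a constant $c$ such that for every $k$ and every Hermitian map $\phi:\mathbb C^k\to\Be$ there is a completely positive map $S$ with $-S\le\phi\le S$ and $\|S(1)\|\le c\|\phi\|_\diamond$. Then $\Be$ is injective. This is \cite[Theorem 2.1]{haagerup}, after splitting a map into its real and imaginary parts.
\end{enumerate}

\subsection{Guessing probabilities with constraints}

An ensemble on $\Be_n$ is a finite family $\Ee=(\varphi_1,\dots,\varphi_k)$ of positive normal functionals. If $\sum_i\varphi_i(1)=1$, then $\varphi_i$ is the $i$-th state multiplied by its prior probability. All our inequalities are homogeneous, so we do not insist on this normalization. The optimal success probability is
\[
\Ps(\Ee)=\max_M\sum_i\varphi_i(M_i),
\]
where $M$ runs over the POVMs in $\Be_n$ with $k$ outcomes. A channel $\Phi$ with input $\Be$ maps $\Ee$ to $\Phi(\Ee)=(\varphi_i\circ\Phi_n)_i$, leaving the ancilla $\Mat_n$ untouched.

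\begin{defi}
A constraint is a family $q=(q_1,\dots,q_k)$ of projections in $\Mat_n$ such that $m_i\le q_i$, $i=1,\dots,k$, for some POVM $m$ in $\Mat_n$. A POVM $M$ in $\Be_n$ is $q$-admissible if $M_i\le 1\otimes q_i$ for all $i$. We put
\[
\Ps(\Ee|q)=\max\Big\{\sum_i\varphi_i(M_i):\ M\text{ is $q$-admissible}\Big\}.
\]
\end{defi}

Admissibility is equivalent to $M_i(1\otimes q_i^\perp)=0$ for all $i$. In other words, the answer $i$ is never given if the state of the ancilla is supported in $q_i^\perp$. This rule does not refer to $\Be$, so it has the same meaning at the input and at the output of any channel. The admissible POVMs form a nonempty compact convex set, and $\phi_n$ preserves admissibility for any ucp map $\phi$. In particular, $\Ps(\Phi(\Ee)|q)\le\Ps(\Ee|q)$. If all $q_i=I$, we recover $\Ps(\Ee)$.

A constraint can be imitated by mixing $\Ee$ with an ensemble of product states. Let $\bar\varphi(x)=\sum_i\varphi_i(x\otimes I)$ for $x\in\Be$, and put
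\[
\Ee^{q,t}=\big(\varphi_i+t\,\bar\varphi\otimes\Tr[q_i\,\cdot\,]\big)_{i=1}^k,\qquad t>0.
\]
For any channel $\Phi$ we have $\Phi(\Ee^{q,t})=\Phi(\Ee)^{q,t}$, and the number $\bar\varphi(1)$ is the same for $\Ee$ and $\Phi(\Ee)$.

\begin{lemma}\label{lemma:penalty}
$\Ps(\Ee|q)=\lim_{t\to\infty}\big[\Ps(\Ee^{q,t})-tn\bar\varphi(1)\big]$.
\end{lemma}

\begin{proof}
The expression in brackets equals $\max_M[\ell(M)-t\pi(M)]$, where $M$ runs over all POVMs and
\[
\ell(M)=\sum_i\varphi_i(M_i),\qquad \pi(M)=\sum_i(\bar\varphi\otimes\Tr[q_i^\perp\,\cdot\,])(M_i)\ge0.
\]
It is nonincreasing in $t$. Since $\pi$ vanishes on admissible POVMs, its limit $\lambda$ is at least $\Ps(\Ee|q)$. The maximizers $M^t$ satisfy $\ell(M^t)\ge\lambda$ and $\pi(M^t)\le\bar\varphi(1)/t$, so a cluster point $M$ satisfies $\ell(M)\ge\lambda$ and $\pi(M)=0$.

Let $e$ be the support of $\bar\varphi$. Then $\pi(M)=0$ gives $M_i(e\otimes q_i^\perp)=0$. With $m$ as in the definition of a constraint,
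\[
M_i'=(e\otimes I)M_i(e\otimes I)+e^\perp\otimes m_i
\]
is an admissible POVM. Each $\varphi_i$ is supported in $e\otimes I$, hence $\ell(M')=\ell(M)\ge\lambda$.
\end{proof}

For $v:\Mat_n\to\Be$, let $C(v)=\sum_{a,b}v(|a\>\<b|)\otimes|a\>\<b|$ be the Choi matrix. The map $v$ is completely positive if and only if $C(v)\ge0$, and unital if and only if $(id\otimes\Tr)C(v)=1$. Let $U_1,\dots,U_{n^2}\in\Mat_n$ be the Heisenberg-Weyl unitaries, so that $\sum_iU_i^*AU_i=n\Tr[A]I$. The following construction is taken from \cite[Proposition 2]{jencova}.

\begin{lemma}\label{lemma:weyl}
For a positive normal functional $\gamma$ on $\Be_n$, let $\Ee_\gamma$ be the equiprobable ensemble $(\frac1n\gamma(U_i\cdot U_i^*))_{i=1}^{n^2}$. Then
\[
\Ps(\Ee_\gamma)=\max\{\gamma(C(v)):\ v:\Mat_n\to\Be\text{ is ucp}\},
\]
and $\Phi(\Ee_\gamma)=\Ee_{\gamma\circ\Phi_n}$ for any channel $\Phi$ with input $\Be$.
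\end{lemma}

\begin{proof}
A POVM $M$ achieves the value $\gamma(X)$, where $X=\frac1n\sum_iU_iM_iU_i^*$ is positive and $(id\otimes\Tr)X=1$. Every $X$ with these two properties is obtained from the POVM $M_i=\frac1nU_i^*XU_i$. The last claim holds because the $U_i$ act only on the ancilla.
\end{proof}

\section{The main result}

Let $\Phi:\Me\to\Ae$ and $\Psi:\Ne\to\Ae$ be channels. As in \cite{jencova}, the deficiency is
\[
\delta(\Phi,\Psi)=\inf_\alpha\|\Phi-\Psi\circ\alpha\|_\diamond\in[0,2],
\]
with the infimum over all channels $\alpha:\Me\to\Ne$. The channels $\Psi\circ\alpha$ are the post-processings of $\Psi$.

Inequalities between success probabilities provide a simulation of each measurement separately, and we have to make these simulations into one linear map. Let $\Xe$ be the disjoint union of the sets of effects in $\Me_n$, $n\ge1$, and write $n(X)$ for the size of $X\in\Xe$. By a relation we mean a valid identity
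\[
\sum_{X\in F}A_XXA_X^*=1\quad\text{in }\Me_m,
\]
where $F\subset\Xe$ is finite and $A_X$ is a scalar $m\times n(X)$ matrix. A family of elements $Y_X\in\Be_{n(X)}$ satisfies this relation if $\sum_{X\in F}A_XY_XA_X^*=1$. In identities such as $X+(1-X)=1$, coinciding effects are merged into one term, with the square root of the multiplicity as the coefficient.

\begin{lemma}\label{lemma:linear}
Let $Y_X\in\Be_{n(X)}$, $X\in\Xe$, be positive elements satisfying all relations. Then there is a ucp map $\alpha:\Me\to\Be$ such that $Y_X=\alpha_{n(X)}(X)$ for all $X$.
\end{lemma}

\begin{proof}
We start as in Busch's proof of Gleason's theorem for effects \cite{busch}. The relation $1=1$ gives $Y_1=1$. If $x$, $y$ and $x+y$ are effects in $\Me$, the relations
\[
x+y+(1-x-y)=1,\qquad (x+y)+(1-x-y)=1
\]
give $Y_{x+y}=Y_x+Y_y$. Hence $Y_{tx}=tY_x$ for rational $t\in[0,1]$, and by monotonicity for all $t\in[0,1]$. So $x\mapsto Y_x$ extends to a unital linear map $\alpha$.

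Let $n=n(X)\ge2$ and let $\xi\in\mathbb C^n$ be a unit vector. The identity $\xi^*X\xi+(1-\xi^*X\xi)=1$ is a relation between $X$ and the effect $1-\xi^*X\xi\in\Me$. Therefore
\[
\xi^*Y_X\xi=1-\alpha(1-\xi^*X\xi)=\xi^*\alpha_n(X)\xi .
\]
By polarization, $\alpha_n(X)=Y_X\ge0$, which also shows complete positivity.
\end{proof}

We next encode finitely many relations into one constraint.

\begin{prop}\label{prop:code}
Let $F\subset\Xe$ be a nonempty finite set closed under $X\mapsto1-X$. Consider $s$ relations among its elements, including $X+(1-X)=1$ for all $X\in F$. There are a constraint $q$ in some $\Mat_n$, a $q$-admissible POVM $M$ in $\Me_n$ and scalar $n(X)\times n$ matrices $W_{X,l}$, all indexed by $(X,l)\in F\times\{1,\dots,s\}$, such that the maps
\[
D_X(N)=\sum_{l=1}^sW_{X,l}N_{X,l}W_{X,l}^*
\]
have the following properties.
\begin{enumerate}
\item[(i)] $D_X(M)=X$ for all $X\in F$.
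\item[(ii)] For any $\Be$ and any $q$-admissible POVM $N$ in $\Be_n$, the elements $D_X(N)$, $X\in F$, are effects satisfying the $s$ relations.
\end{enumerate}
\end{prop}

\begin{proof}
Write the relations as $\sum_{X\in F}A_{a,X}XA_{a,X}^*=1$ in $\Me_{m_a}$, $a=1,\dots,s$, allowing zero coefficients. Let $\mathbb C^n=\bigoplus_a\mathbb C^{m_a}$, let $\zeta$ be a primitive $s$-th root of unity and define
\[
V_{X,l}:\mathbb C^{n(X)}\to\mathbb C^n,\qquad V_{X,l}\xi=(\zeta^{al}A_{a,X}\xi)_{a=1}^s .
\]
These maps are injective, because $X+(1-X)=1$ is among the relations. Put
\[
W_{X,l}=(V_{X,l}^*V_{X,l})^{-1}V_{X,l}^*,\quad q_{X,l}=V_{X,l}W_{X,l},\quad M_{X,l}=\frac1sV_{X,l}XV_{X,l}^* .
\]
Thus $q_{X,l}$ is the projection onto the range of $V_{X,l}$. The $(a,b)$ block of $\sum_{X,l}M_{X,l}$ is
\[
\Big(\frac1s\sum_l\zeta^{(a-b)l}\Big)\sum_XA_{a,X}XA_{b,X}^*,
\]
which is 1 for $a=b$ and 0 otherwise. Hence $M$ is a POVM, and $M_{X,l}$ is supported in $1\otimes q_{X,l}$. Applying a state of $\Me$ to the entries of $M$ shows that $q$ is a constraint. Property (i) follows from $W_{X,l}V_{X,l}=I$.

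Let $N$ be admissible and put $Y_{X,l}=W_{X,l}N_{X,l}W_{X,l}^*\ge0$. Then
\[
N_{X,l}=q_{X,l}N_{X,l}q_{X,l}=V_{X,l}Y_{X,l}V_{X,l}^* .
\]
In the $(a,a)$ block of the equality $\sum_{X,l}N_{X,l}=1$ the phases cancel, and we get
\[
1=\sum_{X,l}A_{a,X}Y_{X,l}A_{a,X}^*=\sum_XA_{a,X}D_X(N)A_{a,X}^* .
\]
So all the relations are satisfied. In particular $D_X(N)+D_{1-X}(N)=1$, so that $D_X(N)$ is an effect.
\end{proof}

We can now state the randomization criterion.

\begin{thm}\label{thm:main}
Let $\Ae,\Me,\Ne$ be von Neumann algebras, let $\Phi:\Me\to\Ae$ and $\Psi:\Ne\to\Ae$ be channels and let $\epsilon\ge0$. Consider the following statements.
\begin{enumerate}
\item[(i)] $\delta(\Phi,\Psi)\le\epsilon$.
\item[(ii)] There are channels $\alpha:\Me\to\Ne$ and $\beta:\Me\to\Ae$ such that
$\Phi\le\Psi\circ\alpha+\frac\epsilon2\beta$.
\item[(iii)] For all $n$, all ensembles $\Ee$ on $\Ae\otimes\Mat_n$ and all constraints $q$,
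\[
\Ps(\Phi(\Ee)|q)\le\Ps(\Psi(\Ee)|q)+\frac\epsilon2\Ps(\Ee|q).
\]
\item[(iv)] For all $n$ and all ensembles $\Ee$ on $\Ae\otimes\Mat_n$,
\[
\Ps(\Phi(\Ee))\le\Ps(\Psi(\Ee))+\frac\epsilon2\Ps(\Ee).
\]
\end{enumerate}
Statements (ii) and (iii) are always equivalent, and they imply (i) and (iv). Moreover:
\begin{enumerate}
\item[(a)] If $\epsilon=0$, all four statements are equivalent, and they hold if and only if $\Phi$ is a post-processing of $\Psi$.
\item[(b)] If $\Ae$ is injective, then (i), (ii) and (iii) are equivalent.
\item[(c)] If $\Me$ is injective, then (ii), (iii) and (iv) are equivalent, and equiprobable ensembles with $n^2$ elements suffice in (iv).
\end{enumerate}
\end{thm}

\begin{proof}
Assume (ii). If $M$ is a $q$-admissible POVM in $\Me_n$, then $\alpha_n(M)$ and $\beta_n(M)$ are admissible, and
$\Phi_n(M_i)\le\Psi_n(\alpha_n(M_i))+\frac\epsilon2\beta_n(M_i)$.
Applying $\varphi_i$ and summing gives (iii), which contains (iv). Further, the map $\Psi\circ\alpha+\frac\epsilon2\beta-\Phi$ is completely positive and sends 1 to $\frac\epsilon21$, so its diamond norm is $\frac\epsilon2$. Hence $\|\Phi-\Psi\circ\alpha\|_\diamond\le\epsilon$, which gives (i).

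Assume (iii). We look for effects $Y_X\in\Ne_{n(X)}$ and $Z_X\in\Ae_{n(X)}$, $X\in\Xe$, such that both families satisfy all relations and
\begin{equation}\label{eq:YZ}
\Phi_{n(X)}(X)\le\Psi_{n(X)}(Y_X)+\frac\epsilon2Z_X,\qquad X\in\Xe .
\end{equation}
Each of these conditions defines a closed subset of a product of sets of effects, and this product is compact. So it is enough to fulfil any finite number of them. After adding further conditions, we may assume that they consist of $s$ relations on a set $F$ as in Proposition \ref{prop:code}, together with (\ref{eq:YZ}) for $X\in F$.

Take $q$ and $M$ from that proposition, and let $i$ run over the $k$ pairs $(X,l)$. The positive normal functionals on the direct sum of $k$ copies of $\Ae_n$ are the ensembles $\Ee=(\varphi_i)$ with $k$ elements. By (iii),
\[
\sum_i\varphi_i(\Phi_n(M_i))\le\Ps(\Phi(\Ee)|q)\le\max_{N,L}\sum_i\varphi_i\Big(\Psi_n(N_i)+\frac\epsilon2L_i\Big),
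\]
where $N$ and $L$ run over the $q$-admissible POVMs in $\Ne_n$ and $\Ae_n$. Lemma \ref{lemma:sep} gives one such pair with
\[
\Phi_n(M_{X,l})\le\Psi_n(N_{X,l})+\frac\epsilon2L_{X,l}\qquad\text{for all }X,l .
\]
Multiply by $W_{X,l}$ on the left and $W_{X,l}^*$ on the right, and sum over $l$. Since these matrices are scalar and $D_X(M)=X$, we obtain (\ref{eq:YZ}) for $X\in F$, with $Y_X=D_X(N)$ and $Z_X=D_X(L)$. Both families satisfy the $s$ relations, by Proposition \ref{prop:code} (ii).

Thus the required families exist. By Lemma \ref{lemma:linear}, they are given by ucp maps $\alpha:\Me\to\Ne$ and $\beta:\Me\to\Ae$, and (\ref{eq:YZ}) says that $\Phi\le\Psi\circ\alpha+\frac\epsilon2\beta$. By Lemma \ref{lemma:limit}, $\alpha$ and $\beta$ can be replaced by channels. This proves (ii).

To prove (a), let $\epsilon=0$. By the first paragraph, (ii) means that $\Phi=\Psi\circ\alpha$ for a channel $\alpha$. If (i) holds, choose channels $\alpha_\nu$ with $\Phi_\nu:=\Psi\circ\alpha_\nu\to\Phi$ and apply Lemma \ref{lemma:limit} with $\eta_\nu=0$ to get (ii). If (iv) holds, apply it to $\Ee^{q,t}$, subtract $tn\bar\varphi(1)$ from both sides and let $t\to\infty$. By Lemma \ref{lemma:penalty}, this gives (iii).

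For (b), assume (i) and let $\epsilon'>\epsilon$. Choose a channel $\alpha$ such that $\phi=\Phi-\Psi\circ\alpha$ satisfies $\|\phi\|_\diamond\le\epsilon'$, and let $S$ be as in (I3). The map $B=\frac12(S+\phi)$ is completely positive and $\phi\le B$. Since $\phi(1)=0$, we have $B(1)\le\frac{\epsilon'}21$. For a state $\omega$ on $\Me$, the formula
\[
\frac{\epsilon'}2\beta(x)=B(x)+\omega(x)\Big(\frac{\epsilon'}21-B(1)\Big)
\]
defines a ucp map $\beta$ with $\Phi\le\Psi\circ\alpha+\frac{\epsilon'}2\beta$. Letting $\epsilon'\to\epsilon$ in Lemma \ref{lemma:limit} gives (ii).

For (c), assume (iv) for the ensembles $\Ee_\gamma$ of Lemma \ref{lemma:weyl}, and let $v:\Mat_n\to\Me$ be ucp. For every positive normal functional $\gamma$ on $\Ae_n$,
\[
\gamma(C(\Phi\circ v))\le\Ps(\Phi(\Ee_\gamma))\le\max_{\alpha',\beta'}\gamma\Big(C\big(\Psi\circ\alpha'+\frac\epsilon2\beta'\big)\Big),
\]
with the maximum over ucp maps $\alpha':\Mat_n\to\Ne$, $\beta':\Mat_n\to\Ae$. By Lemma \ref{lemma:sep}, $\Phi\circ v\le\Psi\circ\alpha'+\frac\epsilon2\beta'$ for one such pair. Take $v=v_\nu$ from (I2) and compose with $u_\nu$. Since $\Phi\circ v_\nu\circ u_\nu\to\Phi$, Lemma \ref{lemma:limit} gives (ii).
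\end{proof}

\begin{rem}
If $\Me=\Mat_d$, we may take $u_\nu=v_\nu=id$ in the last step, so that only $n=d$ is needed. For matrix algebras, (b) and (c) thus reduce to the criterion (\ref{eq:intro}) of \cite{jencova}.
\end{rem}

Ordinary success probabilities determine the deficiency for all output algebras, in the following way.

\begin{coro}\label{coro:formula}
If $\Ae$ is injective and $\Me,\Ne$ are arbitrary, then
\[
\delta(\Phi,\Psi)=2\sup_{n,\Ee,q}\ \lim_{t\to\infty}\frac{\Ps(\Phi(\Ee^{q,t}))-\Ps(\Psi(\Ee^{q,t}))}{\Ps(\Ee^{q,t})-tn},
\]
where $\Ee$ runs over normalized ensembles on $\Ae_n$ and $q$ over constraints with $\Ps(\Ee|q)>0$.
\end{coro}

\begin{proof}
Combine Theorem \ref{thm:main} (b) with Lemma \ref{lemma:penalty}. If $\Ps(\Ee|q)=0$, all terms in (iii) vanish.
\end{proof}

Composing $\Phi$ and $\Psi$ with an inclusion $\Ae\subseteq B(\Ha)$ does not change their deficiency. Hence Theorem \ref{thm:main} (b) and Corollary \ref{coro:formula} apply to every pair of channels, if the ensembles are taken on $B(\Ha)\otimes\Mat_n$. If one wants to stay within $\Ae$, Haagerup's theorem shows that the assumption in (b) is necessary.

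\begin{prop}\label{prop:input}
Assume that for a given $\Ae$, (i) implies (iv) in Theorem \ref{thm:main} for all $\epsilon$ and all channels with finite dimensional commutative outputs. Then $\Ae$ is injective.
\end{prop}

\begin{proof}
Let $\phi:\mathbb C^k\to\Ae$ be Hermitian, $\|\phi\|_\diamond\le1$. Let $\mu$ be the uniform state on $\Me=\mathbb C^k\oplus\mathbb C^k$ and $t=1/(2k)$. Then
\[
\Phi(x,y)=\mu(x,y)1+t\phi(x-y)
\]
is a channel, since it is unital and positive on the minimal projections. For the trivial channel $\Psi:\mathbb C\to\Ae$, we have $\delta(\Phi,\Psi)\le2t$. By the assumption and Theorem \ref{thm:main} (c), $\Phi=\omega(\cdot)1+t\beta-t\beta'$ for a state $\omega$ and channels $\beta,\beta'$. Putting $y=0$, we get
\[
\phi(x)=\ell(x)1+\beta(x,0)-\beta'(x,0)
\]
with a Hermitian functional $\ell$, and this equality shows that $\|\ell\|\le3$. The map $S(x)=|\ell|(x)1+\beta(x,0)+\beta'(x,0)$ satisfies $-S\le\phi\le S$ and $\|S(1)\|\le5$, so (I4) applies.
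\end{proof}

\section{The randomization criterion for experiments}

An experiment on $\Me$ is a family $\Se=\{\sigma_\theta,\ \theta\in\Theta\}$ of normal states. We identify it with the channel $\Me\to\ell^\infty(\Theta)$, $x\mapsto(\sigma_\theta(x))_\theta$. Let $\Te=\{\rho_\theta,\ \theta\in\Theta\}$ be an experiment on $\Ne$. For maps into a commutative algebra the diamond norm equals the operator norm, so
\[
\delta(\Se,\Te)=\inf_\alpha\sup_\theta\|\sigma_\theta-\rho_\theta\circ\alpha\| .
\]
An ensemble $\Ee$ on $\ell^\infty(\Theta)\otimes\Mat_n$ is given by positive matrices $c_{\theta,i}$ with summable traces, and
\[
\Se(\Ee)=\Big(\sum_\theta\sigma_\theta\otimes\Tr[c_{\theta,i}\,\cdot\,]\Big)_{i=1}^k .
\]

\begin{coro}\label{coro:exp}
Let $\Se$ and $\Te$ be experiments on arbitrary von Neumann algebras $\Me$ and $\Ne$, and let $\epsilon\ge0$. There is a channel $\alpha$ with $\sup_\theta\|\sigma_\theta-\rho_\theta\circ\alpha\|\le2\epsilon$ if and only if
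\[
\Ps(\Se(\Ee)|q)\le\Ps(\Te(\Ee)|q)+\epsilon\Ps(\Ee|q)
\]
for all ensembles $\Ee$ involving finitely many parameters and all constraints $q$. If $\epsilon=0$ or $\Me$ is injective, the constraints can be omitted.
\end{coro}

\begin{proof}
Such ensembles are norm dense, and success probabilities are norm continuous. Since $\ell^\infty(\Theta)$ is injective, Theorem \ref{thm:main} applies. The channel $\alpha$ in its statement (ii) attains the bound.
\end{proof}

In the rest of this section, we show that the assumption on $\Me$ cannot be weakened. Let
\[
\delta_0(\Se,\Te)=2\sup\{\Ps(\Se(\Ee))-\Ps(\Te(\Ee)):\ \Ps(\Ee)=1\}
\]
be the smallest $\epsilon$ for which Theorem \ref{thm:main} (iv) holds. We know that $\delta_0\le\delta$, and that $\delta_0=0$ implies $\delta=0$.

From now on $\Theta$ is finite. We use the duality
\begin{equation}\label{eq:dual}
\max_m\sum_i\Tr[c_im_i]=\min\{\Tr s:\ s\ge c_i\text{ for all }i\}
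\end{equation}
for positive matrices $c_i$, where $m$ runs over POVMs, see e.g. \cite{krs}. It provides, for any ensemble $\Ee=(c_{\theta,i})$, matrices $s_\theta$ with
\begin{equation}\label{eq:s}
c_{\theta,i}\le s_\theta,\qquad \sum_\theta\Tr s_\theta=\Ps(\Ee).
\end{equation}
For a POVM $M$ in $\Me_n$ and a state $\omega$ on $\Me$, we denote by $M^\omega$ the POVM $M^\omega_i=(\omega\otimes id)(M_i)$ in $\Mat_n$.

\subsection{A characterization of injectivity}

The first lemma is a variant of the argument of Effros and Lance \cite{el} showing that semidiscrete algebras are injective.

\begin{lemma}\label{lemma:inj}
Assume that for any projections $p_1,\dots,p_r\in\Be\setminus\{0,1\}$ there are nets of finite dimensional $C^*$-algebras $\De_\nu$, ucp maps $v_\nu:\De_\nu\to\Be$ and effects $b_{\nu,j}\in\De_\nu$ such that $v_\nu(b_{\nu,j})\to p_j$ for each $j$. Then $\Be$ is injective.
\end{lemma}

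\begin{proof}
Let $\Be\subseteq B(\Ha)$ and fix $p_1,\dots,p_r$. Since $\De_\nu$ is finite dimensional, $b\otimes y\mapsto v_\nu(b)y$ is a ucp map on $\De_\nu\otimes\Be'$. By Arveson's extension theorem \cite{paulsen}, it has a ucp extension $w_\nu:\De_\nu\otimes B(\Ha)\to B(\Ha)$. Let $\Pi$ be a cluster point of the maps $y\mapsto w_\nu(1\otimes y)$. Then $\Pi$ fixes $\Be'$ pointwise. For an effect $y\in B(\Ha)$,
\[
w_\nu(1\otimes y)=w_\nu(b_{\nu,j}\otimes y)+w_\nu((1-b_{\nu,j})\otimes y),
\]
and the two terms are positive and dominated by $v_\nu(b_{\nu,j})$ and $1-v_\nu(b_{\nu,j})$. Passing to a subnet, we get $\Pi(y)=y'+y''$ with $0\le y'\le p_j$ and $0\le y''\le p_j^\perp$. So the range of $\Pi$ commutes with $p_1,\dots,p_r$.

A cluster point of these maps $\Pi$, along the finite sets of projections, is a ucp map $B(\Ha)\to\Be'$ fixing $\Be'$. Now use (I1).
\end{proof}

\begin{lemma}\label{lemma:cs}
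Let $m$ be a POVM in $\Mat_n$ and let $0\le c_i\le s$ for all $i$. Then
\[
\Big\|\sum_ic_im_i\Big\|_1^2\le\Tr[s]\sum_i\Tr[c_im_i].
\]
\end{lemma}

\begin{proof}
For a unitary $U$, write $\Tr[Uc_im_i]=\Tr[(m_i^{1/2}Uc_i^{1/2})(c_i^{1/2}m_i^{1/2})]$. Sum over $i$ and use the Cauchy-Schwarz inequality, together with $\sum_i\Tr[m_iUc_iU^*]\le\Tr s$.
\end{proof}

\begin{thm}\label{thm:inj}
For a von Neumann algebra $\Me$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Me$ is injective.
\item[(ii)] $\delta_0(\Se,\Te)=\delta(\Se,\Te)$ whenever $\Theta$ is finite, $\Se$ is an experiment on $\Me$ and $\Te$ is a classical experiment on a finite sample space.
\end{enumerate}
\end{thm}

\begin{proof}
By Corollary \ref{coro:exp}, (i) implies (ii). Assume (ii). Let $f\ne0,1$ be a $\sigma$-finite projection in $\Me$, that is, the support of a normal state. We will check the assumption of Lemma \ref{lemma:inj} for $f\Me f$. So let $p_1,\dots,p_r\le f$ be projections different from $0$ and $f$.

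\emph{The experiments.} Choose a nonzero $\sigma$-finite projection $e_0\le f^\perp$ and put $e=e_0+f$. Let
\[
\Theta_j=\{0,(j,1),(j,2)\},\quad\Theta=\bigcup_{j=1}^r\Theta_j,\quad e_{(j,1)}=p_j,\quad e_{(j,2)}=f-p_j,
\]
so that $\sum_{\theta\in\Theta_j}e_\theta=e$ for every $j$. Let $\beta_\theta$ be a normal state with support $e_\theta$. Let $\gamma_\theta$ be the average of the states $\beta_{\theta'}$ over those $\theta'\ne\theta$ that lie in a common set $\Theta_j$ with $\theta$. The support of $\gamma_\theta$ is $e-e_\theta$. Put
\[
\eta=\frac1{|\Theta|},\qquad\omega=\eta\sum_\theta\gamma_\theta,\qquad\sigma_\theta=\omega+\eta(\beta_\theta-\gamma_\theta).
\]
The $\sigma_\theta$ are normal states and form the experiment $\Se$. The experiment $\Te$ has sample space $\{1,\dots,r\}$, with $\rho_0$ uniform and $\rho_{(j,1)}=\rho_{(j,2)}$ concentrated at $j$.

A channel $\alpha:\Me\to\mathbb C^r$ is a family of states $\omega_1,\dots,\omega_r$, and
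\[
\sum_j\sum_{\theta\in\Theta_j}(\sigma_\theta-\rho_\theta\circ\alpha)(e_\theta)=r(1+3\eta)-\sum_j\omega_j(e)\ge3r\eta .
\]
One of the $3r$ terms is at least $\eta$. Hence $\delta(\Se,\Te)\ge2\eta$.

\emph{Nearly optimal ensembles.} By (ii), there is a sequence of ensembles $\Ee=(c_{\theta,i})$ with $\Ps(\Ee)=1$ and
\[
\liminf\,[\Ps(\Se(\Ee))-\Ps(\Te(\Ee))]\ge\eta .
\]
We suppress the index of this sequence. The numbers $n$ and $k$ may vary along it, but no estimate below depends on them. Choose $s_\theta$ as in (\ref{eq:s}). By (\ref{eq:dual}), there are also matrices $t_j$ such that
\[
d_{j,i}:=t_j-\sum_{\theta\in\Theta_j}\rho_\theta(j)c_{\theta,i}\ge0,\qquad\sum_j\Tr t_j=\Ps(\Te(\Ee))\le1 .
\]
Let $M$ be an optimal POVM for $\Se(\Ee)$, so that $\Ps(\Se(\Ee))=\sum_{\theta,i}\Tr[c_{\theta,i}M_i^{\sigma_\theta}]$. Using $\sum_\theta c_{\theta,i}=\sum_j(t_j-d_{j,i})$, we obtain
\begin{multline}\label{eq:slack}
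\eta-\Ps(\Se(\Ee))+\Ps(\Te(\Ee))=\sum_{j,i}\Tr[d_{j,i}M_i^\omega]\\
+\eta\sum_{\theta,i}\Tr[(s_\theta-c_{\theta,i})M_i^{\beta_\theta}]+\eta\sum_{\theta,i}\Tr[c_{\theta,i}M_i^{\gamma_\theta}].
\end{multline}
All terms on the right are nonnegative, so the three sums tend to 0.

Fix $j$ and $\theta\in\Theta_j$, and let $m=M^{\beta_\theta}$. Since $\sum_im_i=I$,
\begin{align*}
t_j-\rho_\theta(j)s_\theta=\sum_id_{j,i}m_i&+\sum_{\theta'\in\Theta_j\setminus\{\theta\}}\rho_{\theta'}(j)\sum_ic_{\theta',i}m_i\\
&-\rho_\theta(j)\sum_i(s_\theta-c_{\theta,i})m_i .
\end{align*}
The state $\beta_\theta$ is dominated by a fixed multiple of $\omega$, and by a fixed multiple of $\gamma_{\theta'}$ for $\theta'\in\Theta_j\setminus\{\theta\}$. By (\ref{eq:slack}), each sum over $i$ in the last display has trace tending to 0. By Lemma \ref{lemma:cs}, it tends to 0 in trace norm. Thus $\|t_j-\rho_\theta(j)s_\theta\|_1\to0$ for all $\theta\in\Theta_j$, and so $\|s_{(j,a)}-s_0/r\|_1\to0$ for $a=1,2$. As $\sum_\theta\Tr s_\theta=1$, it follows that $\Tr s_0\to1/3$ and $\Tr s_{(j,a)}\to1/(3r)$. The density matrices $\hat s_\theta=s_\theta/\Tr s_\theta$ therefore satisfy
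\begin{equation}\label{eq:common}
\|\hat s_\theta-\hat s_0\|_1\to0,\qquad\theta\in\Theta .
\end{equation}

\emph{Finite dimensional approximation.} For a density matrix $s\in\Mat_n$, let $\xi_s=\sum_as^{1/2}|a\>\otimes|a\>$. On the direct sum $\De$ of $k$ copies of $\Mat_n$, define a ucp map $v_s:\De\to\Me$ by
\[
v_s(b)=(id\otimes\<\xi_s,\,\cdot\,\xi_s\>)\Big(\sum_iM_i\otimes b_i\Big)=\sum_i(id\otimes\Tr)[M_is^{1/2}b_i^\tp s^{1/2}].
\]
By the Powers-St\o rmer inequality $\|s^{1/2}-s'^{1/2}\|_2^2\le\|s-s'\|_1$ \cite{ps},
\begin{equation}\label{eq:ps}
\|v_s-v_{s'}\|\le2\|\xi_s-\xi_{s'}\|\le2\|s-s'\|_1^{1/2}.
\end{equation}
Let $\theta=(j,1)$. Since $0\le c_{\theta,i}\le s_\theta$, there is an effect $b_j=(b_{j,i})_i\in\De$ with $c_{\theta,i}=s_\theta^{1/2}b_{j,i}^\tp s_\theta^{1/2}$. Put $x_j=v_{\hat s_\theta}(b_j)$. The last two sums in (\ref{eq:slack}) show that $\beta_\theta(1-x_j)\to0$ and $\gamma_\theta(x_j)\to0$. Any cluster point $x$ of the effects $x_j$, with $j$ fixed, thus satisfies $(1-x)p_j=0$ and $x(e-p_j)=0$, and hence $fxf=p_j$. So $fx_jf\to p_j$, and by (\ref{eq:common}) and (\ref{eq:ps}),
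\[
fv_{\hat s_0}(b_j)f\to p_j,\qquad j=1,\dots,r .
\]
The ucp maps $fv_{\hat s_0}(\cdot)f$ do not depend on $j$. By Lemma \ref{lemma:inj}, $f\Me f$ is injective.

Let $z$ be the central support of $f$. The commutant $f\Me'$ of $f\Me f$ is isomorphic to $z\Me'$, so $z\Me$ is injective by (I1). Unless $\Me=\mathbb C$, every nonzero central projection dominates some $f$ as above. By a maximality argument, $\Me$ is a direct product of injective algebras, and (i) follows.
\end{proof}

\subsection{Free group factors}

One might still expect $\delta$ to be small whenever $\delta_0$ is small. The next theorem excludes any nontrivial bound of this kind that is valid for all algebras.

\begin{thm}\label{thm:free}
For every $\epsilon>0$ there are a finite parameter set, an experiment $\Se$ on the free group factor $L(\mathbb F_2)$ and a classical experiment $\Te$ on a finite sample space such that
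\[
\delta_0(\Se,\Te)\le\epsilon,\qquad\delta(\Se,\Te)\ge2-\epsilon .
\]
\end{thm}

\begin{proof}
Fix integers $d,r\ge2$ and $0<p<1$. We construct experiments with
\begin{equation}\label{eq:gap}
\delta_0(\Se,\Te)\le36d^2\sqrt p,\qquad\delta(\Se,\Te)\ge2-\frac2d-\frac4{\sqrt{rp}} .
\end{equation}
The theorem follows by choosing first $d$ large, then $p$ small, and then $r$ large.

\emph{The experiments.} Let $G$ be the free product of $r$ copies of $\mathbb Z_d$, with generators $g_1,\dots,g_r$ acting on $\ell^2(G)$ by left translation. Let $\Me=L(G)$, with trace $\tau=\<\Omega,\,\cdot\,\Omega\>$, where $\Omega$ is the basis vector of the unit of $G$. It suffices to construct $\Se$ on $\Me$. Indeed, $L(\mathbb F_2)$ contains $r$ free Haar unitaries. Apply to them a function mapping $d$ equal arcs of the circle to the $d$-th roots of unity. The resulting unitaries generate a copy of $\Me$. Composing $\Se$ with the trace preserving conditional expectation onto this copy changes neither $\delta$ nor $\delta_0$, since each of the two experiments is a post-processing of the other.

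Let $\Theta=\{1,\dots,r\}\times\mathbb Z_d$ and let $\zeta$ be a primitive $d$-th root of unity. Put
\[
f_{j,a}=\sum_{t=0}^{d-1}\zeta^{-at}g_j^t,\qquad\sigma_{(j,a)}=\tau(f_{j,a}\,\cdot\,).
\]
For fixed $j$, the elements $f_{j,a}/d$ are the spectral projections of $g_j$. An observation in $\Te$ is a string $z\in(\mathbb Z_d\cup\{*\})^r$. Under $\rho_{(j,a)}$ we have $z_j=a$, and the other coordinates are independent, each equal to $*$ with probability $1-p$ and to any given element of $\mathbb Z_d$ with probability $p/d$. So the true parameter is hidden in a random list. We write $L=\{l:z_l\ne*\}$.

We use the decomposition by first letters that underlies the Khintchine inequalities for free products, see e.g. \cite{rx}. Let $Q_j$ be the projection onto the span of the reduced words that begin with a nontrivial power of $g_j$. The $Q_j$ are mutually orthogonal. For fixed $j$, the $d$ projections $g_j^tQ_j^\perp g_j^{-t}$ are mutually orthogonal with sum 1. Together with $f_{j,a}g_j^t=\zeta^{at}f_{j,a}$, this gives
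\begin{equation}\label{eq:Q}
Q_j^\perp f_{j,a}Q_j^\perp=Q_j^\perp,\qquad f_{j,a}Q_j^\perp f_{j,a}=\frac1df_{j,a}^2=f_{j,a}.
\end{equation}
For $l\in L$, write $f_l=f_{l,z_l}$ and
\[
x_l=f_l-1,\qquad h_l=f_lQ_l,\qquad u_l=Q_l^\perp f_lQ_l,\qquad w_l=u_l-Q_l .
\]
For $l\notin L$, let these four operators be 0. All of them have norm at most $d$; for $w_l$, use $w_l^*w_l=Q_lf_lQ_l+Q_l\le(d+1)Q_l$. By (\ref{eq:Q}), we have for $l\in L$
\begin{equation}\label{eq:parts}
x_l=u_l^*+x_lQ_l,\qquad1+w_l=Q_l^\perp f_l,\qquad(1+w_l)^*(1+w_l)=f_l .
\end{equation}

\emph{The bound on $\delta$.} If $y_l=y_lQ_l$ for all $l$, then $\|\sum_ly_l\|^2=\|\sum_ly_ly_l^*\|$. Applying this to $u_l$ and to $x_lQ_l$, we get $\|\sum_lx_l\|\le2d\sqrt{|L|}$. Let $\alpha$ be a channel given by states $\omega_z$ on $\Me$, and let $\theta$ be uniformly distributed. Given $z$, the parameter is uniform on $\{(l,z_l):l\in L\}$. So the average of $(\rho_\theta\circ\alpha)(f_\theta/d)$ is
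\[
\Ex\,\omega_z\Big(\frac1{d|L|}\sum_{l\in L}f_l\Big)\le\frac1d+2\Ex|L|^{-1/2}\le\frac1d+\frac2{\sqrt{rp}} .
\]
Here we used that $|L|-1$ is binomial with parameters $r-1$ and $p$, so that $\Ex|L|^{-1}\le1/(rp)$. Since $\sigma_\theta(f_\theta/d)=1$, the second inequality in (\ref{eq:gap}) follows.

\emph{Two moment estimates.} Put
\[
F=1+\sum_lw_l,\qquad K=\sum_{l\ne m}h_lu_m .
\]
For distinct $l,m\in L$, write $x_l=u_l^*+(h_l-Q_l)$ and $x_m=u_m+(h_m-Q_m)^*$. The product of the two bracketed terms is $x_lQ_lQ_mx_m=0$, and we find
$x_lx_m=w_l^*w_m+h_lu_m+(h_mu_l)^*$.
With (\ref{eq:parts}), this yields
\begin{equation}\label{eq:FF}
F^*F=b-K-K^*,\qquad b=1+\sum_lx_l+\sum_{l\ne m}x_lx_m .
\end{equation}
Note that $b\in\Me$ and $\tau(b)=1$.

Fix $\theta=(j,a)$. For an operator $B$ depending on $z$, let $\|B\|_\theta=\|\Ex_\theta B^*B\|^{1/2}$, with the expectation under $\rho_\theta$. This is a seminorm, and $\|AB\|_\theta\le\|A\|_\theta\|B\|_\theta$ if $A$ and $B$ are independent. Let $y$ be one of $h,u,w$, and put $y_J=\sum_{l\in J}y_l$ for $J\subseteq\{1,\dots,r\}$. The $y_l$ are independent. For $l\ne j$, the mean $\Ex_\theta y_l$ is a multiple of $Q_l$, because $\frac1d\sum_af_{l,a}=1$. If $j\notin J$, the cross terms therefore vanish and
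\[
\Ex_\theta y_J^*y_J=\sum_{l\in J}\Ex_\theta y_l^*y_l\le pd^2\sum_{l\in J}Q_l\le pd^2 .
\]
So $\|y_J\|_\theta\le d\sqrt p$ if $j\notin J$, and $\|y_J\|_\theta\le2d$ for every $J$. We decouple $K$ in the usual way, as $K=4\cdot2^{-r}\sum_Jh_Ju_{J^c}$. The two factors of each term are independent, and one of the sets $J,J^c$ does not contain $j$. Hence
\begin{equation}\label{eq:moments}
\|F-(1+w_j)\|_\theta\le d\sqrt p,\qquad\|K\|_\theta\le8d^2\sqrt p .
\end{equation}

\emph{The bound on $\delta_0$.} Let $\Ee=(c_{\theta,i})$ be an ensemble and let $M$ be an optimal POVM for $\Se(\Ee)$. Denote the entries of $M_i^{1/2}$ by $Y^i_{\mu\nu}\in\Me$, and define
\[
V:\mathbb C^n\to\ell^2(G)\otimes\mathbb C^n\otimes\mathbb C^k,\qquad V|\nu\>=\sum_{i,\mu}(Y^i_{\mu\nu})^*\Omega\otimes|\mu\>\otimes|i\> .
\]
Let $P_i=1\otimes I\otimes|i\>\<i|$, and let operators on $\ell^2(G)$ act on the first factor. Since $\tau$ is a trace,
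\[
V^*xP_iV=[(\tau\otimes id)(xM_i)]^\tp,\qquad V^*xV=\tau(x)I,\qquad x\in\Me .
\]
For $\theta=(j,a)$, put $V_\theta=Q_j^\perp f_{j,a}V$. By (\ref{eq:Q}), $V_\theta$ is an isometry and $V_\theta^*P_iV_\theta=(M_i^{\sigma_\theta})^\tp$.

We approximate $V_\theta$ by a contraction that depends on $z$ but not on $\theta$. Let $D=-V^*KV$. By (\ref{eq:FF}),
\[
(FV)^*(FV)=I+D+D^*\le(I+D)^*(I+D).
\]
Hence there is a contraction $R=R(z)$ with $FV=R(I+D)$. Under $\rho_\theta$ we have $V_\theta=(1+w_j)V$, so that $R-V_\theta=(F-1-w_j)V-RD$. By (\ref{eq:moments}),
\[
\|R-V_\theta\|_\theta\le9d^2\sqrt p .
\]

After observing $z$, measure the ancilla with a POVM whose $i$-th element dominates $(R^*P_iR)^\tp$. Such a POVM exists, since $R$ is a contraction. Introduce the seminorms
\[
|B|_\theta=\Big(\sum_i\Ex_\theta\Tr[c_{\theta,i}^\tp B^*P_iB]\Big)^{1/2}\le\|B\|_\theta(\Tr s_\theta)^{1/2},
\]
with $s_\theta$ as in (\ref{eq:s}). Then $\Ps(\Se(\Ee))=\sum_\theta|V_\theta|_\theta^2$, and our strategy shows that $\Ps(\Te(\Ee))\ge\sum_\theta|R|_\theta^2$. Consequently,
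\begin{align*}
\Ps(\Se(\Ee))-\Ps(\Te(\Ee))&\le\sum_\theta(|V_\theta|_\theta+|R|_\theta)\,|V_\theta-R|_\theta\\
&\le18d^2\sqrt p\,\Ps(\Ee).
\end{align*}
This is the first inequality in (\ref{eq:gap}).
\end{proof}

\begin{rem}
Allowing an infinite dimensional Hilbert space $\Ka$ as the ancilla does not change $\delta_0$. Indeed, an ensemble on $\Ae\,\bar\otimes\,B(\Ka)$ is the norm limit of its compressions to finite dimensional subspaces of $\Ka$. So Theorems \ref{thm:inj} and \ref{thm:free} remain true for such ancillas.
\end{rem}

\section{Concluding remarks}

Guessing problems with finite dimensional ancillas decide whether one channel is a post-processing of another, for all von Neumann algebras. With constraints on the ancilla and an injective input algebra, they also give the exact value of the deficiency. The unconstrained criterion of \cite{jencova} holds for all $\epsilon$ when the input algebra and the output algebra of the simulated channel are injective. By Proposition \ref{prop:input} and Theorem \ref{thm:inj}, neither of these two classes of algebras can be enlarged while the other is kept. The output algebra of the simulating channel plays no role.

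The proof of Theorem \ref{thm:free} depends on freeness, while Theorem \ref{thm:inj} gives no lower bound on $\delta-\delta_0$. We do not know whether the conclusion of Theorem \ref{thm:free} holds for every non-injective algebra.

\end{document}
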